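# Optimal Output Consensus by Saturated Linear Output Feedback Without Exponentially Stable Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks when linear tracking controllers achieve optimal output consensus of uncertain nonlinear agents in the normal form whose zero dynamics are not exponentially stable. The network is strongly connected and may be unbalanced. The zero dynamics are assumed to be globally asymptotically stable with a Hölder local gain. Their Jacobian is independent of the disturbance and subanalytic in the parameters, and finitely many Taylor coefficients of the agent are polynomial in the disturbance. Suppose that, at each possible optimum, the Jacobian has only finitely many imaginary eigenvalues over the whole uncertainty set. Then a saturated linear output feedback controller, with one gain vector scheduled on the reference, solves the problem semi-globally. Otherwise, for some agent with the same zero dynamics, every continuously differentiable time-invariant tracking controller with a parameter-independent rest state fails to achieve even robust local stability. For a family with Hölder exponent $1/(2k+1)$, the least order of a stabilizing linear controller is exactly $2k$.

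## I. Introduction

In distributed optimal output consensus (DOOC), the outputs of networked agents must converge to the minimizer of a sum of private costs. Many designs have two layers: a coordinator computes the minimizer, and a local controller tracks the coordinator. Agents in the normal form with input-to-state stable (ISS) inverse dynamics are treated in [2], and coordinators for unbalanced digraphs are given in [3], [4]. Zhang, Liu, Wang and Ji [1] replace ISS by global asymptotic and local exponential stability of the zero dynamics. Their tracking controller is linear up to a saturation. They remark that exponential stability is what makes the convergence exact.

That hypothesis is standard in semi-global design [5], but it excludes even an internal oscillator whose viscous damping may vanish. Without it, linear high-gain feedback generally yields only practical stability [6]. Exact convergence can be recovered by feedback that need not be Lipschitz [7]. The closest result is due to Marconi, Praly and Isidori [8], who introduced the idea of letting an internal model cancel the coupling from non-hyperbolic zero dynamics. Their controllers are locally Lipschitz and in general nonlinear. They require the coupling to be exactly reproducible on an exponentially stable set containing the attractor.

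This leaves a natural question, which to our knowledge has not been addressed: *what must replace exponential stability if the controller is to remain linear?* Our contributions are as follows.

1) Under a Hölder gain condition and structural conditions on the agents (Assumptions 2–5), the architecture of [1] works whenever the imaginary eigenvalues of the zero dynamics form a finite set at each possible optimum. Eigenvalues may reach the imaginary axis as the parameters vary. No detectability or exact reproducibility of the coupling is assumed.

2) Finiteness is necessary if all couplings are to be handled by continuously differentiable tracking controllers with a parameter-independent rest state. Such a controller must contain every undamped oscillatory mode of the zero dynamics. This is a counterpart of the internal model principle [9] for modes that belong to the agent itself.

3) The minimal order of a linear controller is computed for a family of arbitrarily degenerate agents. Examples show that linear controllers can fail to exist without the Hölder condition, or when the disturbance modulates the Jacobian.

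The construction uses Carleman linearization [10], in the spirit of the $k$th-order internal models for exosystems in [11], and the limit-set viewpoint of [12]. Its main new ingredient is Lemma 3, which bounds the error of a linear internal model *linearly* in the perturbation of the zero dynamics, uniformly as eigenvalues approach the axis.

Section II formulates the problem, Section III contains the results, Section IV gives an example, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the supremum norm over $t\in\mathbb R$, $\mathbf e_k$ is a unit coordinate vector, and $\mathrm i^2=-1$. A solution is *complete* if it is defined on $\mathbb R$. The constant $C$ may change from line to line. For bounded complete solutions, a Hurwitz matrix $H$, $k>0$ and $\Lambda\in\mathbb C$, variation of constants gives
$$\dot x=kHx+f\ \Rightarrow\ \|x\|\le \frac{C_H}{k}\|f\|,\qquad \dot x=\Lambda x+f\ \Rightarrow\ |\mathrm{Re}\,\Lambda|\,\|x\|\le\|f\|.\tag{1}$$

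## II. Preliminaries and Problem Formulation

### A. Graph Theory

Consider a strongly connected digraph on $N$ nodes with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. There is a positive vector $\pi$ with $\pi^{\mathrm T}\mathcal L=0$ and $\pi^{\mathrm T}\mathbf 1=1$. The matrix $e^{-\mathcal Lt}$ has positive diagonal and converges exponentially to $\mathbf 1\pi^{\mathrm T}$.

### B. Subanalytic Sets

We call a set or function *definable* if it is globally subanalytic. This class contains semialgebraic sets and functions, as well as analytic functions restricted to compact semialgebraic sets. It is closed under Boolean operations, products and projections. Two facts from [13] are needed.

**(F1)** Let $\mathbb S$ be a compact interval. A bounded definable subset of $\mathbb S\times\mathbb R$ with finite fibers is covered by the graphs of finitely many continuous definable functions on $\mathbb S$. Indeed, its cells are points or graphs over intervals. The latter have limits at their endpoints and can be extended by constants.

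**(F2)** (Łojasiewicz) Let $f,g$ be continuous definable functions on a compact set, with $g=0$ wherever $f=0$. Then $|g|^m\le C|f|$ for some integer $m\ge1$ and some $C$.

### C. Problem Formulation

As in [1], agent $i$ is described by
$$\begin{aligned}\dot z_i&=f_{i0}(z_i,y_i,v,w),\qquad y_i=x_{i1},\\ \dot x_{ik}&=x_{i(k+1)},\quad k<n_i,\\ \dot x_{in_i}&=f_{i1}(z_i,x_i,v,w)+b_i(w)u_i,\end{aligned}\tag{2}$$
with smooth functions and $b_i>0$. The parameter $w$ lies in a compact semialgebraic set $\mathbb W$. The exosystem $\dot v=Sv$ is neutrally stable, so we take $S$ skew-symmetric and $v$ in a closed ball $\mathbb V$ centered at the origin. Agent $i$ has a cost $c_i:\mathbb R\to\mathbb R$, and $s^\star$ minimizes $\sum_ic_i$.

**Assumption 1.** The digraph is strongly connected. For given positive constants $\varpi,l,l_0$ and a given compact interval $\mathbb S$, each $c_i$ is $\varpi$-strongly convex, $\nabla c_i$ is $l$-Lipschitz, $|\nabla c_i(0)|\le l_0$, and $s^\star\in\mathbb S$.

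Write $\theta=(s,w)\in\Theta=\mathbb S\times\mathbb W$.

**Assumption 2.** There is a continuous function $z_i^\star(v,\theta)$, of class $C^1$ in $v$, with $(\partial_vz_i^\star)Sv=f_{i0}(z_i^\star,s,v,w)$.

The zero dynamics and the coupling term at the output value $s$ are given by
$$\begin{aligned}F_i(\bar z,v,\theta)&=f_{i0}(z_i^\star+\bar z,s,v,w)-f_{i0}(z_i^\star,s,v,w),\\ q_i(\bar z,v,\theta)&=-f_{i1}(z_i^\star+\bar z,s\mathbf e_1,v,w)/b_i(w).\end{aligned}$$
Let $A_i(\theta)=\partial_{\bar z}F_i(0,0,\theta)$, and define the *critical spectrum*
$$\Sigma_i(s)=\mathrm i\mathbb R\cap\bigcup_{w\in\mathbb W}\operatorname{spec}A_i(s,w).$$

**Assumption 3.** There is a function $V_i(\bar z,v,\theta)$, continuous together with its partial derivatives in $(\bar z,v)$, such that $\underline\alpha(|\bar z|)\le V_i\le\bar\alpha(|\bar z|)$ and $\dot V_i\le-\alpha(\bar z)$ along $\dot{\bar z}=F_i$, $\dot v=Sv$. Here $\underline\alpha,\bar\alpha\in\mathcal K_\infty$, and $\alpha$ is continuous and positive definite.

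**Assumption 4.** There are an integer $\nu_i\ge1$ and constants $r_0,C>0$ with the following property. For all $\theta$, all $v(0)\in\mathbb V$ and all bounded continuous $d$, every complete solution of
$$\dot{\bar z}=F_i(\bar z,v,\theta)+d(t)\tag{3}$$
with $\|\bar z\|\le r_0$ satisfies $\|\bar z\|^{\nu_i}\le C\|d\|$.

**Assumption 5.** The Taylor coefficients of $F_i$ and $q_i$ at $\bar z=0$ of order less than $\nu_i$ are polynomials in $v$ of degree bounded uniformly in $\theta$. If $\nu_i\ge2$, then $\partial_{\bar z}F_i(0,v,\theta)=A_i(\theta)$ for all $v$, and $A_i$ is definable.

**Remark 1.** Assumption 3 already makes (3) locally ISS with some gain. Assumption 4 holds if this gain can be taken as $Cr^{1/\nu_i}$. Uniform local exponential stability gives $\nu_i=1$ and $\Sigma_i(s)=\emptyset$. Assumption 5 then reduces to the polynomial condition of [1] on the steady-state input.

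The next lemma, proved in Appendix A, shows that an analytic energy function makes Assumption 4 automatic.

**Lemma 1.** Let Assumption 3 hold, and let $F_i$ be analytic near $\{0\}\times\mathbb V\times\Theta$. Suppose that near this set there is an analytic function $E(\bar z,v,\theta)$, positive definite in $\bar z$ and nonincreasing along the zero dynamics. Then Assumption 4 holds for some $\nu_i$.

A *tracking controller* is a finite-dimensional system
$$\dot\upsilon_i=k_{i1}(\upsilon_i,y_i,y_i^r),\qquad u_i=k_{i2}(\upsilon_i,y_i,y_i^r),$$
where $y_i^r$ is supplied by a coordinator. It is *regular* if for each $s\in\mathbb S$ there is a rest state $\upsilon_i^0(s)$ such that $k_{i1}(\cdot,\cdot,s)$ and $k_{i2}(\cdot,\cdot,s)$ vanish at $(\upsilon_i^0(s),s)$ and are $C^1$ near that point.

**Problem 1.** Given $R>0$, find a distributed coordinator and regular tracking controllers with the following properties.

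**(P1)** For all admissible costs, $w$ and $v(0)$, and all initial values of $(z_i,x_i,\upsilon_i,y_i^r)$ of norm at most $R$, the solution is bounded and every $y_i$ converges to $s^\star$.

**(P2)** If $y_i^r\equiv s\in\mathbb S$, $v\equiv0$ and $q_i(0,0,\theta)=0$, the equilibrium $(z_i^\star,s\mathbf e_1,\upsilon_i^0(s))$ is Lyapunov stable.

Requirement (P2) is deliberately weak, which strengthens the necessity result. Our design gives uniform asymptotic stability of the steady state for all $v$ and $\theta$.

## III. Main Results

### A. Distributed Optimal Coordinator Design

We use the coordinator of [1], [4], with an added speed factor $\kappa>0$:
$$\begin{aligned}\dot y_i^r&=\kappa\big[-\nabla c_i(y_i^r)/\xi_i^i-\alpha_1(\mathcal Ly^r)_i-\alpha_2\zeta_i\big],\\ \dot\zeta_i&=\kappa\alpha_1(\mathcal Ly^r)_i,\qquad \zeta_i(0)=0,\\ \dot\xi_i&=-\kappa\textstyle\sum_ja_{ij}(\xi_i-\xi_j),\qquad \xi_i(0)=\mathbf e_i\in\mathbb R^N.\end{aligned}\tag{4}$$
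The factor $\kappa$ shortens the transient seen by the inverse dynamics, which need not be ISS. Exponential convergence of (4) is known [4]. Appendix B proves the uniform version that we need.

**Lemma 2.** Under Assumption 1, there are $\alpha_1,\alpha_2,\lambda_0>0$ and, for each $R$, a constant $C$ with the following property. For all admissible costs, all $\kappa>0$ and all $|y_i^r(0)|\le R$, the solution of (4) is bounded and $|y_i^r(t)-s^\star|\le Ce^{-\lambda_0\kappa t}$.

From now on, the agent index is omitted where possible.

### B. Internal Model Design

A finite linear system cannot in general generate $q$ along the zero dynamics. The following lemma, proved in Appendix C, shows that it can do so with an error proportional to $\|d\|$, although $\|\bar z\|$ may be of order $\|d\|^{1/\nu}$.

**Lemma 3.** Let Assumptions 2–5 hold, and let $\Sigma(s)$ be finite for every $s\in\mathbb S$. Then there exist

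- a monic real polynomial $p(\lambda;s)$ of fixed positive degree, with imaginary roots and coefficients continuous in $s$, and
- a vector $\tau(\bar z,v,\theta)$, polynomial in $(\bar z,v)$ with coefficients continuous in $\theta$,

such that every complete solution of (3) with $\|\bar z\|\le r_0$ satisfies
$$\|\dot\tau-\Phi(s)\tau\|+\|q-\Gamma\tau\|\le C\|d\|.\tag{5}$$
Here $\Phi(s)$ is the companion matrix of $p(\cdot;s)$, $\Gamma=\mathbf e_1^{\mathrm T}$, and $C$ is independent of $\theta$ and of the solution. If $\bigcup_s\Sigma(s)$ is finite, $p$ can be chosen independent of $s$.

Choose a controllable pair $(M,Q)$ of the same dimension as $\Phi$, with $M$ Hurwitz. Since $(\Gamma,\Phi)$ is observable and the spectra are disjoint, the solution of
$$T(s)\Phi(s)-MT(s)=Q\Gamma\tag{6}$$
is nonsingular [11] and continuous in $s$. Put $\Psi(s)=\Gamma T(s)^{-1}$, and extend $\Psi$ continuously by constants outside $\mathbb S$.

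### C. Reference-Tracking Controller Design

Let $\sum_{k=1}^n\gamma_k\lambda^{k-1}$, with $\gamma_n=1$, and $\lambda^n+\sum_{k=1}^no_k\lambda^{n-k}$ be Hurwitz. Let $\beta_\delta$ denote saturation at level $\delta$. The controller is
$$\begin{aligned}u&=\Psi(y^r)\eta-\beta_\delta(K\tilde\vartheta),\qquad \dot\eta=M\eta+Qu,\\ \tilde\vartheta&=\textstyle\sum_{k=1}^ng^{n-k}\gamma_k\tilde x_k-g^{n-1}\gamma_1y^r,\\ \dot{\tilde x}_k&=\tilde x_{k+1}+h^ko_k(y-\tilde x_1),\quad k\le n,\qquad \tilde x_{n+1}=0.\end{aligned}\tag{7}$$
For $n=1$, we omit the observer and the saturation and take $\tilde\vartheta=y-y^r$. The controller is regular, with rest state $\eta=0$, $\tilde x=s\mathbf e_1$. It differs from the tracking controller of [1] only in its internal model.

**Theorem 1.** Let Assumptions 1–5 hold, and let $\Sigma_i(s)$ be finite for all $i$ and all $s\in\mathbb S$. For every $R>0$, there are gains $g,K,\delta,h$ for each agent and a speed $\kappa$ such that (4) and (7) solve Problem 1. If $\bigcup_s\Sigma_i(s)$ is finite, $\Psi_i$ can be taken constant.

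*Proof.* Put $s=s^\star$, $\bar z=z-z^\star$, and
$$\begin{aligned}\hat x&=\operatorname{col}(x_1-s,\ x_2/g,\ \dots,\ x_{n-1}/g^{n-2}),\\ \vartheta&=\textstyle\sum_{k=1}^ng^{n-k}\gamma_kx_k-g^{n-1}\gamma_1s,\\ \chi&=\eta-T(s)\tau(\bar z,v,\theta)-Q\vartheta/b,\qquad e_k=h^{n-k}(x_k-\tilde x_k).\end{aligned}$$
For $n=1$, the variables $\hat x$ and $e$ are absent. Let $X=\operatorname{col}(\bar z,\hat x,\chi,\vartheta)$ and take $g,h\ge1$. The steady states $(X,e)=0$ are bounded in the original coordinates independently of the gains. We enlarge $R$ so that the initial set contains a uniform neighborhood of them.

Write $u=\Psi(s)\eta-K\vartheta+\varepsilon$, where
$$\varepsilon=(\Psi(y^r)-\Psi(s))\eta+K\vartheta-\beta_\delta(K\tilde\vartheta).$$
We have $\dot\vartheta=b(u-q+\phi)$ for a function $\phi(\bar z,\hat x,\vartheta,v,\theta)$ that vanishes at $(\hat x,\vartheta)=0$. Using (6), we obtain
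$$\begin{aligned}\dot{\bar z}&=F+d,\\ \dot{\hat x}&=gA_c\hat x+g^{2-n}\vartheta\,\mathbf e_{n-1},\\ \dot\chi&=M\chi+MQ\vartheta/b-Q\phi+\Delta,\\ \dot\vartheta&=b\big[-K\vartheta+\varepsilon+\Psi(s)(\chi+Q\vartheta/b)+\Gamma\tau-q+\phi\big],\\ \dot e&=hA_oe+\dot x_n\mathbf e_n.\end{aligned}\tag{8}$$
Here $A_c$ and $A_o$ are Hurwitz, and
$$d=f_0(z,y,v,w)-f_0(z,s,v,w),\qquad \Delta=Q(q-\Gamma\tau)-T(\dot\tau-\Phi\tau).$$
The functions $d,\phi,\Delta$ are continuous and do not depend on $\chi$ or $K$. For fixed $g$, on compact sets,
$$|d|+|\phi|\le C(|\hat x|+|\vartheta|).\tag{9}$$
All constants below are uniform in $(v,\theta)$.

**Step 1. Choice of a compact set.** This step follows the method of [5]. Let $P_1,P_2$ solve the Lyapunov equations for $A_c,M$ with right-hand side $-I$, and put
$$W=V+\hat x^{\mathrm T}P_1\hat x+\mu(\chi^{\mathrm T}P_2\chi+\vartheta^2).$$
Choose $\bar c>1$, independent of $g$, such that $V+\hat x^{\mathrm T}P_1\hat x\le\bar c-1$ initially. Choose $\underline c\in(0,1)$ such that $V\le\underline c$ implies $|\bar z|\le r_0$. Define
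$$\Omega=\{W\le\bar c+1\},\qquad \Omega'=\{\underline c\le W\le\bar c+1\}.$$
On $\Omega$, the pair $(\bar z,\hat x)$ is bounded independently of $g$ and $\mu$. Thus, at points of $\Omega$ with $\vartheta=0$,
$$\begin{aligned}\dot W&\le-\alpha(\bar z)+C_1|\hat x|-g|\hat x|^2+\mu(C_2(g)|\chi|-|\chi|^2)\\ &\le-\Big[\alpha(\bar z)+\tfrac12|\hat x|^2+\tfrac\mu2|\chi|^2\Big]+\frac{C_1^2}{2g}+\frac{\mu C_2(g)^2}2.\end{aligned}$$
On $\Omega'\cap\{\vartheta=0\}$, one of the three remaining terms of $W$ is at least $\underline c/3$. The bracket therefore has a positive lower bound independent of $g$ and $\mu$. Fix $g$ large and then $\mu$ small, so that $\dot W<0$ on this set and $W\le\bar c$ initially.

In general, $\dot W=\Upsilon-2\mu bK\vartheta^2+2\mu b\vartheta\varepsilon$, where $\Upsilon$ is continuous and independent of $K$. By compactness, there are $K_0,a,C_3>0$ such that
$$\dot W\le-2a+C_3|\varepsilon|\quad\text{on }\Omega'\text{ for all }K\ge K_0.\tag{10}$$

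**Step 2. Small complete solutions vanish.** Consider a complete solution of (8) with $y^r\equiv s$, $W\le\underline c$ and $e$ bounded. By (1) and (9),
$$\|\hat x\|+\|d\|+\|\phi\|\le C\|\vartheta\|.$$
Lemma 3 gives $\|\Delta\|+\|q-\Gamma\tau\|\le C\|\vartheta\|$, and then (1) gives $\|\chi\|\le C\|\vartheta\|$. Applying (1) to the $\vartheta$-equation yields
$$K\|\vartheta\|\le C_4\|\vartheta\|+\|\varepsilon\|,\tag{11}$$
with $C_4$ independent of $K,\delta,h$. Fix $K\ge\max\{K_0,C_4+2\}$ and $\delta>K\max_\Omega|\vartheta|$.

On $\Omega$ we now have $K\vartheta=\beta_\delta(K\vartheta)$. Since $\beta_\delta$ is 1-Lipschitz, it follows for any reference that
$$|\varepsilon|\le C\big(|e|+|y^r-s|+|\Psi(y^r)-\Psi(s)|\big),\tag{12}$$
with $C$ independent of $h$. Since $x_n$ is, up to a constant, a linear function of $(\hat x,\vartheta)$, the preceding bounds give $\|\dot x_n\|\le C(\|\vartheta\|+\|\varepsilon\|)$. Hence (1) and (12) imply
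$$\|\varepsilon\|\le\frac{C_5}h(\|\vartheta\|+\|\varepsilon\|).$$
For $h\ge2C_5$ we get $\|\varepsilon\|\le\|\vartheta\|$, so (11) forces $\vartheta\equiv0$. Then $\hat x,\chi,e,d$ vanish, and Assumption 4 gives $\bar z\equiv0$.

**Step 3. Transients.** While a solution remains in $\Omega$, the quantities $\varepsilon$, $\dot x_n$ and $\dot W$ are bounded independently of $h$ and $\kappa$. There is therefore $t_0>0$, independent of $h$ and $\kappa$, with $W\le\bar c+\frac12$ on $[0,t_0]$. Moreover, for some $\lambda_1>0$,
$$|e(t)|\le C\big(h^{n-1}e^{-\lambda_1ht}+1/h\big)$$
up to the first exit from $\Omega$.

By (12), Lemma 2 and uniform continuity of $\Psi$, we can fix $h\ge2C_5$ such that, for all large $\kappa$, $C_3|\varepsilon|\le a$ from $t_0$ until that exit. Then (10) shows that no exit occurs and that $W\le\underline c$ for $t\ge t_0+(\bar c+1)/a$. Fix one $\kappa$ that serves all agents. The same conclusions hold for the constant reference $y^r\equiv s$.

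**Step 4. Convergence and stability.** Suppose that $(X,e)$ does not converge to zero uniformly over the solutions of Step 3. Then there are such solutions and times $t_k\to\infty$ at which $|(X,e)|$ is bounded away from zero. Translate the $k$th solution by $t_k$.

The translates and their derivatives are uniformly bounded, and their reference errors tend to zero uniformly on compact intervals. By the Arzelà–Ascoli theorem and compactness of $\mathbb V\times\Theta$, a subsequence converges to a nonzero complete solution with $y^r\equiv s$, $W\le\underline c$ and $e$ bounded. This contradicts Step 2 and proves (P1).

For $y^r\equiv s$, applying (5) with $\bar z=0$, $d=0$ shows that $(X,e)=0$ is a solution. Uniform convergence, together with Gronwall's inequality on a finite interval, makes it uniformly asymptotically stable. In the situation of (P2), (5) and observability give $\tau(0,0,\theta)=0$, so this solution is the required equilibrium. ∎

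### D. Necessity of the Spectral Condition

Let $F$ be smooth in all its arguments and satisfy Assumptions 3–5, as far as they concern $F$. For any $n\ge1$ and $\epsilon>0$, consider the agent
$$\dot z=F(z-w'y,v,y,w),\qquad y^{(n)}=w''^{\mathrm T}(z-w'y)+u,\tag{13}$$
with additional uncertain vectors $|w'|,|w''|\le\epsilon$. It satisfies Assumptions 2–5 with $z^\star=w's$, zero dynamics $F$, and $q=-w''^{\mathrm T}\bar z$.

**Theorem 2.** Suppose that a regular tracking controller satisfies (P2) for (13). Then, for each $s\in\mathbb S$, every nonzero element of $\Sigma(s)$ is an eigenvalue of $\partial_\upsilon k_1(\upsilon^0(s),s,s)$.

*Proof.* Let $A=A(s,w)$ and $A\mathbf a=\mathrm i\omega\mathbf a$, with $\omega\ne0$ and $\mathbf a\neq0$. Scale $\mathbf a$ so that $w'=\mathbf a+\bar{\mathbf a}$ is admissible. Suppose that $\mathrm i\omega$ is not an eigenvalue of the controller matrix. The transfer function $\mathcal K(\lambda)$ of the linearized controller is then analytic near $\mathrm i\omega$.

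Put $\tilde z=z-w'y$. Since $F(0,v,\theta)\equiv0$, the linearized agent is
$$\dot{\tilde z}=A\tilde z-w'\dot y,\qquad y^{(n)}=w''^{\mathrm T}\tilde z+u.$$
For small $\sigma>0$, the number $\lambda=\sigma+\mathrm i\omega$ is a closed-loop eigenvalue provided that $\lambda^n+\lambda w''^{\mathrm T}(\lambda I-A)^{-1}w'=\mathcal K(\lambda)$. This equation is equivalent to
$$w''^{\mathrm T}\Big(\mathbf a+\frac{\sigma}{\sigma+2\mathrm i\omega}\bar{\mathbf a}\Big)=\sigma\,\frac{\mathcal K(\lambda)-\lambda^n}{\lambda}.$$
The vectors $\mathrm{Re}\,\mathbf a$ and $\mathrm{Im}\,\mathbf a$ are linearly independent, so there is a real solution $w''=O(\sigma)$. It is admissible for small $\sigma$, and the corresponding equilibrium is unstable. This contradicts (P2). ∎

A finite-dimensional controller has finitely many eigenvalues. Theorems 1 and 2 thus give the following characterization.

**Theorem 3.** Let Assumption 1 hold, and let $F_1,\dots,F_N$ be smooth vector fields satisfying Assumptions 3–5. The following statements are equivalent.

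(a) $\Sigma_i(s)$ is finite for all $i$ and all $s\in\mathbb S$.

(b) Problem 1 is solvable for every $R$ and every system (2) that has these zero dynamics and satisfies Assumptions 2 and 5, where the system may contain additional uncertain parameters in a compact semialgebraic set.

When they hold, the saturated linear controllers (7) suffice.

**Remark 2.** Statement (b) concerns all couplings. A particular agent with an infinite critical spectrum may still be stabilizable. Theorem 2 also makes no claim about nondifferentiable or time-varying controllers, or about adaptive ones whose rest state depends on $w$.

### E. Controller Order and Sharpness of the Assumptions

Let $\mathbb S=\{0\}$ and $y^r\equiv0$. A linear time-invariant (LTI) controller is called *stabilizing* if it makes the origin asymptotically stable for all admissible $w$ and $v$. Consider
$$\dot z=\mathrm i(1+|z|^2)z-\varphi(|z|^2)z+y,\qquad \dot y=\mathrm{Re}(wz)+u,\tag{14}$$
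where $z,w\in\mathbb C$, $|w|\le1$, and $y,u\in\mathbb R$.

**Theorem 4.**

(i) For $\varphi(\rho)=\rho^k$ with an integer $k\ge1$, agent (14) satisfies Assumptions 2–5 with $\nu=2k+1$ and $\Sigma=\{\pm\mathrm i\}$. The least order of a stabilizing LTI controller is $2k$. This order also suffices for semi-global stabilization.

(ii) For $\varphi(\rho)=e^{-1/\rho}$, Assumptions 2 and 3 hold and $\Sigma=\{\pm\mathrm i\}$, but no LTI controller is stabilizing.

(iii) Let $\dot v_1=-v_2$, $\dot v_2=v_1$, $|v|\le1$ and $w\in[-1,1]$. The real agent
$$\dot z=v_1z-z^3+y,\qquad \dot y=wz+u$$
has $\Sigma=\{0\}$ and satisfies Assumptions 2–5 with $\nu=3$, except that its Jacobian depends on $v$. No LTI controller is stabilizing.

The proof is given in Appendix D.

## IV. An Example

On any network satisfying Assumption 1, let each agent carry an internal oscillator:
$$\begin{aligned}\dot z_1&=z_2,\qquad \dot z_2=-(z_1-y)-w_1z_2-z_2^3,\\ \ddot y&=w_2(z_1-y)+w_3z_2+v_1+u.\end{aligned}$$
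Here $w_1\in[0,1]$, $|w_2|,|w_3|\le1$, and $v_1$ is a sinusoid of frequency 2. Then $z^\star=(s,0)$ and $\Sigma(s)=\{\pm\mathrm i\}$. Exponential stability fails at $w_1=0$.

The internal model of [1] has polynomial $\lambda^2+4$, and the other controller eigenvalues are those of the observer. The proof of Theorem 2 applies with $\mathbf a=(1,\mathrm i)/2$. For every choice of gains, that controller is therefore unstable for some admissible $w$.

To verify our assumptions, put $r=|\bar z|$, $D=w_1\bar z_2^2+\bar z_2^4$ and $J=w_1\bar z_1\bar z_2+\bar z_1^3\bar z_2$. Along the zero dynamics, $\frac{d}{dt}r^2=-2D$, and Young's inequality gives
$$\dot J\le-\tfrac12(w_1\bar z_1^2+\bar z_1^4)+C(1+r^2)^2D.$$
For small $\epsilon>0$, the function $V=r^2+\epsilon J/(1+r^2)^2$ thus satisfies, with some $a>0$,
$$r^2/2\le V\le2r^2,\qquad \dot V\le-a\,\frac{(w_1+r^2)r^2}{(1+r^2)^2}.$$
For $r\le1$, the input $d$ in (3) adds at most $Cr|d|$ to $\dot V$. Evaluating along times at which $V\to\sup V$ and $\dot V\to0$ gives
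$$(w_1+\|\bar z\|^2)\|\bar z\|\le C\|d\|.$$
Hence Assumptions 2–5 hold with $\nu=3$.

The last estimate also shows that $Z=\operatorname{col}(\bar z,v)$ obeys a linear equation with eigenvalues $\pm\mathrm i,\pm2\mathrm i$, up to an error bounded by $C\|d\|$. The last step of Appendix C then gives (5) with $p=(\lambda^2+4)(\lambda^2+1)$. Two additional linear states per agent therefore yield exact semi-global DOOC.

If the spring stiffness is $1+y^2$, rescaling the state and time reduces the zero dynamics to those above, and $\Sigma(s)=\{\pm\mathrm i\sqrt{1+s^2}\}$. The scheduled controller (7) applies. If the stiffness is instead unknown within an interval of positive length, however short, the proof of Theorem 2 excludes every regular tracking controller.

## V. Conclusion

Under Assumptions 1–5, finiteness of the critical spectrum is the exact condition for saturated linear tracking controllers, scheduled on the reference, to solve the semi-global DOOC problem for all couplings. When it fails, regular nonlinear tracking controllers fail as well. The required order can grow without bound with the degeneracy of the zero dynamics. The general construction in Lemma 3 is not optimized for order, and the minimal order for an arbitrary agent remains open.

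## Appendix A: Proof of Lemma 1

By Assumption 3, we can choose $r_0$ so that unforced solutions starting in $|\bar z|\le r_0$ remain in a compact set on which the hypotheses hold. Let $E^+$ be the value of $E$ after one time unit. Then $E-E^+$ is analytic and nonnegative.

If $E-E^+$ vanishes at a point, analyticity in time makes $E$ constant along the whole forward solution. That solution tends to $\bar z=0$, so the point has $\bar z=0$. By (F2), there is $m$ with $E^m\le C(E-E^+)$ and $|\bar z|^m\le CE$.

For a complete solution of (3) with $\|\bar z\|\le r_0$, Gronwall's inequality gives
$$E(t+1)\le E(t)-E(t)^m/C+C\|d\|.$$
Choose $t_k$ with $E(t_k+1)\to\|E\|$ and $E(t_k)\to E_0\le\|E\|$. Then $E_0^m\le C\|d\|$ and $\|E\|\le E_0+C\|d\|$. Thus $\|\bar z\|^{m^2}\le C\|d\|$ if $\|d\|\le1$. For $\|d\|>1$, this bound is trivial. ∎

## Appendix B: Proof of Lemma 2

By rescaling time, take $\kappa=1$. Let $D_\pi=\operatorname{diag}(\pi)$ and $\langle a,b\rangle=a^{\mathrm T}D_\pi b$. The matrix $\Pi=I-\mathbf 1\pi^{\mathrm T}$ is an orthogonal projection for this inner product. Put
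$$\tilde y=y^r-s^\star\mathbf 1,\qquad \tilde\zeta_i=\zeta_i+\frac{\nabla c_i(s^\star)}{\alpha_2\pi_i},\qquad \psi=\Pi\tilde y+\tilde\zeta.$$
Then $\pi^{\mathrm T}\tilde\zeta\equiv0$. If $\xi_i^i$ is replaced by $\pi_i$, the equations become
$$\dot{\tilde y}=-D_\pi^{-1}H\tilde y-\alpha_1\mathcal L\tilde y-\alpha_2\tilde\zeta,\qquad \dot\psi=-\Pi D_\pi^{-1}H\tilde y-\alpha_2\tilde\zeta,$$
where $H(t)$ is diagonal with entries in $[\varpi,l]$. For $U=\frac12\langle\tilde y,\tilde y\rangle+\frac12\langle\psi,\psi\rangle$,
$$\dot U=-\tilde y^{\mathrm T}H\tilde y-\psi^{\mathrm T}H\tilde y-\alpha_2\langle\psi,\psi\rangle-\big[\alpha_1\langle\tilde y,\mathcal L\tilde y\rangle-\alpha_2\langle\Pi\tilde y,\Pi\tilde y\rangle\big].$$
Take $\alpha_2\ge l/\min_i\pi_i$. Since $\langle\tilde y,\mathcal L\tilde y\rangle=\frac12\sum_{i,j}\pi_ia_{ij}(\tilde y_i-\tilde y_j)^2$, the bracket is nonnegative for large $\alpha_1$. Then $\dot U\le-aU$ for some $a>0$.

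The differences $1/\xi_i^i-1/\pi_i$ are bounded and decay exponentially. After decreasing $a$, the actual system therefore satisfies $\dot U\le-aU+Ce^{-at}(1+U)$. Gronwall's inequality first bounds $U$ and then gives exponential decay. By Assumption 1, all constants are uniform over the admissible costs. ∎

## Appendix C: Proof of Lemma 3

**Step 1. Truncated linearization.** Let $m_v$ bound the degrees in Assumption 5. Let $Z\in\mathbb R^D$ list all monomials of degree $a\le\nu-1$ in $\bar z$ and degree $a'\le m_v(a+1)$ in $v$.

Differentiation along $(A\bar z,Sv)$ preserves $(a,a')$. A Taylor term of $F$ of order between 2 and $\nu-1$ raises $a$ by at least one and $a'$ by at most $m_v$. The span of these monomials is thus invariant modulo terms of order $\nu$ in $\bar z$. By Assumption 4, the solutions under consideration satisfy
$$\dot Z=\mathcal A(\theta)Z+\tilde d,\qquad \|\tilde d\|+\|q-\mathcal C(\theta)Z\|\le C(\|\bar z\|^\nu+\|d\|)\le C\|d\|,\tag{15}$$
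with $\mathcal A,\mathcal C$ continuous on $\Theta$.

The matrix $\mathcal A$ is block triangular. The eigenvalues of its $(a,a')$ block are the sums of $a$ eigenvalues of $A(\theta)$ and $a'$ eigenvalues of $S$, with repetitions allowed. For $\nu=1$, only $S$ contributes.

**Step 2. Choice of the polynomial.** By this description of the eigenvalues, the set
$$\mathcal E=\{(s,\Lambda):s\in\mathbb S,\ \Lambda\in\operatorname{spec}\mathcal A(s,w)\text{ for some }w\in\mathbb W\}$$
is compact and definable. Assumption 3 with $v=0$ places $\operatorname{spec}A(\theta)$ in the closed left half-plane. A sum as above is therefore imaginary only if every summand is imaginary.

Since $\Sigma(s)$ is finite, $\mathcal E\cap\{\mathrm{Re}\,\Lambda=0\}$ has finite fibers. By (F1), it is covered by finitely many continuous definable graphs $\Lambda=\mathrm i\omega_j(s)$. They can be chosen constant if $\bigcup_s\Sigma(s)$ is finite. By (F2), there is $m$ such that $p_1(\lambda;s)=\prod_j(\lambda^2+\omega_j(s)^2)^m$ satisfies
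$$|p_1(\Lambda;s)|\le C|\mathrm{Re}\,\Lambda|\quad\text{on }\mathcal E.\tag{16}$$
Set $p=p_1^D$. Its degree is positive because $(s,0)\in\mathcal E$.

**Step 3. A uniform estimate.** We claim that
$$\|p(\mathcal A)Z\|\le C\|\tilde d\|\tag{17}$$
uniformly in $\theta$. Let $\Lambda_1,\dots,\Lambda_D$ be the eigenvalues of $\mathcal A$, with multiplicity. Define
$$Y_k=p_1(\mathcal A)^{k-1}\prod_{j>k}(\mathcal A-\Lambda_jI)Z,\qquad Z_k=p_1(\mathcal A)Y_k,\qquad Z_0=0.$$
Then $(\mathcal A-\Lambda_kI)Y_k=Z_{k-1}$, where the case $k=1$ is the Cayley–Hamilton theorem. Hence $\dot Y_k=\Lambda_kY_k+Z_{k-1}+O(|\tilde d|)$, and (1) gives
$$|\mathrm{Re}\,\Lambda_k|\,\|Y_k\|\le\|Z_{k-1}\|+C\|\tilde d\|.$$
Write $p_1(\lambda)=p_1(\Lambda_k)+\tilde p_k(\lambda)(\lambda-\Lambda_k)$, so that
$$Z_k=p_1(\Lambda_k)Y_k+\tilde p_k(\mathcal A)Z_{k-1}.$$
By (16), $\|Z_k\|\le C(\|Z_{k-1}\|+\|\tilde d\|)$. The constants depend only on $D$, on (16), and on bounds for $\mathcal A$ and the coefficients of $p_1$. Since $Z_D=p(\mathcal A)Z$, induction proves (17).

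**Step 4. The model state.** Let $L=\deg p$ and
$$\tau=\operatorname{col}(\mathcal CZ,\mathcal C\mathcal AZ,\dots,\mathcal C\mathcal A^{L-1}Z).$$
Then $\Gamma\tau=\mathcal CZ$ and $\dot\tau-\Phi\tau=\mathbf e_L\,\mathcal Cp(\mathcal A)Z+O(|\tilde d|)$. Now (15) and (17) give (5). ∎

## Appendix D: Proof of Theorem 4

The stated assumptions are checked with $V=|z|^2$ for (14) and $V=e^{-2v_2}z^2$ in (iii). In (i) and (iii), Assumption 4 follows by evaluating $\dot V$ near the supremum of $V$, as in Section IV.

**Sufficiency in (i).** Put $r=|z|$, $\rho=r^2$ and $Z_j=\rho^jz$. Along (3),
$$\dot Z_j=\mathrm iZ_j+\mathrm iZ_{j+1}+O(r^{2k+1}+|d|),\qquad |Z_k|=r^{2k+1}.$$
The real and imaginary parts of $Z_0,\dots,Z_{k-1}$ thus satisfy (15) with $(\mathcal A^2+I)^k=0$. Hence (5) holds with $p=(\lambda^2+1)^k$. The proof of Theorem 1 with $n=1$ gives an LTI controller of order $2k$.

**The linear loop.** Any LTI controller connected to $\dot y=u+f$ gives
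$$\dot\chi=H\chi+\mathbf e_1f,\qquad \chi=\operatorname{col}(y,\upsilon).$$
If the controller is stabilizing, the case $w=0$ shows that $H$ is Hurwitz. The function $G(\lambda)=\mathbf e_1^{\mathrm T}(\lambda I-H)^{-1}\mathbf e_1$ is strictly proper and nonzero. Let $m\ge0$ be its order of vanishing at $\mathrm i$. By Cramer's rule, its numerator is the characteristic polynomial of the controller, so the controller has order at least $2m$.

**Necessity in (i), and (ii).** It suffices to prove instability for some $w$ whenever $\varphi(\rho)=O(\rho^{m+1})$. This forces $m\ge k$ in (i) and is a contradiction in (ii).

Write $G(\mathrm i+\mathrm i\rho)=g_m\rho^m+O(\rho^{m+1})$, with $g_m\ne0$. Take $w=\mu/g_m$ for small $\mu>0$, and work in the region $r\le\mu$. All implied constants are independent of $\mu$. Define
$$\tilde\chi=\chi-\mathrm{Re}\big[(\mathrm i(1+\rho)I-H)^{-1}\mathbf e_1wz\big].$$
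Substitution and differentiation give
$$\begin{aligned}y&=\mu\rho^m\,\mathrm{Re}\,z+O(\mu r^{2m+3}+|\tilde\chi|),\\ \dot\rho&=\mu\rho^m(\rho+\mathrm{Re}(z^2))+O(\mu^2r^{2m+2}+r|\tilde\chi|),\\ \dot{\tilde\chi}&=H\tilde\chi+O(\mu|y|+\mu r\varphi)=H\tilde\chi+O(\mu^2r^{2m+1}+\mu|\tilde\chi|),\\ \tfrac d{dt}\big(\rho^m\mathrm{Im}(z^2)\big)&=2\rho^m\mathrm{Re}(z^2)+O(\mu r^{2m+2}+r|\tilde\chi|).\end{aligned}$$
Consequently, $U=\rho-\frac\mu2\rho^m\mathrm{Im}(z^2)$ satisfies $\rho/2\le U\le3\rho/2$ and
$$\dot U=\mu r^{2m+2}+O(\mu^2r^{2m+2}+r|\tilde\chi|).$$
Let $H^{\mathrm T}P+PH=-I$ and $W=U^{m+1}/(m+1)-\mu^{-2}\tilde\chi^{\mathrm T}P\tilde\chi$. With $a=r^{2m+1}$ and $b=|\tilde\chi|$,
$$\dot W\ge2^{-m}\mu a^2+\mu^{-2}b^2-C(\mu^2a^2+ab+\mu^{-1}b^2).$$
Since $2ab\le\mu^{3/2}a^2+\mu^{-3/2}b^2$, this derivative is positive definite for small $\mu$. The function $W$ takes positive values arbitrarily near the origin. By Chetaev's theorem [14, Theorem 4.3], the origin is unstable.

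**Proof of (iii).** Suppose that an LTI controller is stabilizing. Take $v=a(\cos t,\sin t)$, $0\le a\le1$, and put $\tilde z=e^{-a\sin t}z$. The linearized closed loop is
$$\dot{\tilde z}=e^{-a\sin t}\mathbf e_1^{\mathrm T}\chi,\qquad \dot\chi=H\chi+w\,\mathbf e_1e^{a\sin t}\tilde z.$$
At $w=0$, the Floquet multiplier 1 is simple. It continues to a real analytic Floquet exponent $\Lambda(w)$ with $\Lambda(0)=0$. Stability for both signs of $w$ requires $\Lambda'(0)=0$.

Expanding the Floquet solution to first order in $w$ shows that $\Lambda'(0)$ is the mean of $e^{-a\sin t}$ times the periodic response of $G$ to $e^{a\sin t}$. In terms of modified Bessel functions, $e^{a\sin t}=\sum_j(-\mathrm i)^jI_j(a)e^{\mathrm ijt}$. Therefore
$$I_0(a)^2G(0)+2\sum_{j\ge1}(-1)^jI_j(a)^2\,\mathrm{Re}\,G(\mathrm ij)=0,\qquad 0\le a\le1.$$
The series converges locally uniformly for complex $a$, and $I_j(a)^2$ vanishes to order exactly $2j$ at zero. By induction, $\mathrm{Re}\,G(\mathrm ij)=0$ for all $j\ge0$.

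The rational function $G(\lambda)+G(-\lambda)$ thus has infinitely many zeros and vanishes identically. Its two terms have their poles in opposite open half-planes, so $G$ has no poles. Since $G$ is strictly proper, $G=0$, a contradiction. ∎
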